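# On the Cost of Finding Buckets Before Ordering Them

Claude

*Autonomous unpublished manuscript*

## Abstract

A bucket order is a ranking with ties. Kenkre, Khan and Pandit proposed fitting one to pairwise preference data in two phases: find the buckets by clustering, then order them. They asked for the approximation ratios of their two heuristics of this kind. We show that on $n$ entities, for every fixed tie threshold, the ratio is $\Theta(n)$ for SortCC and $\Theta(n^2)$ for PivotCC.

We then determine how far any algorithm that fixes the buckets first can improve on this. Its first phase is told the strength of every preference and pays one query for each direction that it looks up. On arbitrary preference matrices, ratio $\rho$ takes $\frac n2\log_2(n/\rho)\pm O(n)$ expected queries whenever $\log^2 n\le\rho\le n$. The lower bound holds for all $\rho\ge1$, even with an optimal second phase. A constant ratio still needs $\Omega(n\log n)$ queries if an additive error of $n^{2-\varepsilon}$ is allowed, for any fixed $\varepsilon>0$. For matrices that come from full rankings the barrier disappears, and a small change to SortCC gives a constant ratio.

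**Keywords:** bucket order, correlation clustering, approximation ratio, query lower bounds.

## 1 Introduction

Preference data often separate groups of entities clearly while saying little about the order inside a group. The natural summary is then a *bucket order*, a sequence of groups whose members are tied. Computing one involves two decisions: which entities to tie, and how to arrange the groups.

Kenkre, Khan and Pandit [9] proposed making these decisions one after the other. They call two entities similar when the vote between them is nearly even, apply correlation clustering, and order the clusters. The resulting heuristics, SortCC and PivotCC, did well in their experiments. Their paper ends by asking for the approximation ratios, particularly that of SortCC.

An example shows the difficulty. Suppose that every pair of movies has a unanimous verdict, except that the vote between $u$ and $v$ is split. The two may really be tied. But $u$ may also be the best movie and $v$ the worst, the split vote being the only error in the data. A clustering phase that sees only how close the votes are cannot distinguish these cases. To have a finite ratio it must join $u$ and $v$ in the first case. In the second it then pays $2(n-2)$, however the clusters are ordered, while the optimum is at most $1$.

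So the first phase must look at who won some of the votes. One might hope that a few checks per entity suffice. We show that, for a constant ratio, it needs on the order of as many as sorting does, and we find the trade-off between this number and the ratio.

## 2 Past Work and Our Results

**Some Definitions:** Logarithms are to base 2. The *margin* of a pair is the strength of the preference between its members, and its *direction* says which one is preferred. A *finder* is a first phase that knows all margins and may query directions. We write $Q(n,\rho,\Delta)$ for the number of queries a finder needs so that its buckets can be ordered at expected cost at most $\rho\cdot\mathrm{OPT}+\Delta$. Section 3 gives the details.

### 2.1 Past Work

Fagin et al. [5] studied distances between bucket orders and their aggregation. Gionis et al. [8] introduced the objective used here, proved it NP-hard, and showed that their PIVOT algorithm is a 9-approximation. PIVOT forms and orders the buckets simultaneously. Both it and the clustering phase of [9] derive from the algorithms of Ailon, Charikar and Newman [1]. We know of no earlier worst-case bounds for SortCC, for PivotCC, or for two-phase algorithms as a class.

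The closest lower bound is that of Giesen, Schuberth and Stojaković [7]. They show that sorting to expected footrule distance $n^2/\nu$ takes at least $n(\min\{\log\nu,\log n\}-6)$ comparisons. Their algorithms must output an order, so the output itself carries many bits. A finder outputs no order, and on error-free inputs it knows the correct output before asking anything. Our bounds measure the cost of checking that output.

Query bounds for correlation clustering, such as those of Bressan et al. [3], charge for similarities, which we give away. In [9], "query complexity" means the number of rankings sampled in a local noise model. That is a different quantity, and nothing here depends on its analysis.

### 2.2 Our Results

There are absolute constants $\rho_0$ and $\varepsilon_0>0$ for which the following hold (Theorems 4.1, 4.2 and 5.2).

- For $\rho_0\le\rho\le n$,
$$\frac n2\log\frac n\rho-O(n)\ \le\ Q(n,\rho,0)\ \le\ \bigl(1+O(\rho^{-1/2})\bigr)\frac n2\log\frac n\rho+O(n).\tag{2.1}$$
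The two sides differ by $O(n)$ when $\rho\ge\log^2n$. Consequently, the best ratio attainable with $q\le\frac n2\log(n/\log^2n)$ queries is $\Theta(n\,4^{-q/n})$.

- Let $\rho\ge\rho_0$, $\Delta\ge0$ and $s=1+\Delta/n$. If $s\rho\le\varepsilon_0n$, then
$$Q(n,\rho,\Delta)=\Theta\!\left(\frac ns\log\frac n{s\rho}+n\,\frac{\log(n/s)}{\log\rho}\right).\tag{2.2}$$
If $s\rho\ge\rho_0n$, then $Q(n,\rho,\Delta)=0$.

The lower bounds allow unlimited computation. The upper bounds are attained with both phases running in polynomial time.

Section 6 answers the question of [9]. For every fixed threshold $0<\beta<1/2$, the ratios are as follows.

| | Arbitrary matrices | Full rankings |
|---|---|---|
| SortCC | $\Theta(n)$ | $\Theta(n)$ |
| PivotCC | $\Theta(n^2)$ | $\Theta(n)$ |
| Best finder with no queries | $\Theta(n)$ | $\Theta(1)$ |

Both linear lower bounds in the last column use only two rankings.

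## 3 Problem Formulations

### 3.1 Bucket Order Problem

Let $V$ be a set of $n$ entities. The input is a matrix $M\ge0$ with $M(u,v)+M(v,u)=1$, where $M(u,v)$ is the share of votes that put $u$ ahead of $v$. Write $x_{uv}=2M(u,v)-1$. For a bucket order, let $c_{uv}$ be $1$, $0$ or $-1$ according as $u$ is ahead of, tied with, or behind $v$. Its cost is
$$\sum_{\{u,v\}}|x_{uv}-c_{uv}|,$$
which equals the $L_1$ objective of [8, 9]. The minimum cost is $\mathrm{OPT}$. Ratios of randomized algorithms refer to expected cost.

### 3.2 Query Complexity of Finding the Buckets

A finder is a randomized algorithm that receives every $|x_{uv}|$, adaptively queries the signs of nonzero entries, and outputs a partition of $V$. The cost of the partition is that of its best ordering.

A *$(\rho,\Delta)$-finder* has expected cost at most $\rho\cdot\mathrm{OPT}+\Delta$ on every input. We define $Q(n,\rho,\Delta)$ as the infimum, over these finders, of the worst-case expected number of queries. The clustering phase of [9] is a finder that makes no queries.

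## 4 Lower Bounds for Finding the Buckets

Our inputs start from $m$ fixed *blocks* of equal size, arranged in a uniformly random order $\pi$, where $\pi(i)$ is the position of block $i$. Leftover entities come last, as singletons in a fixed order. Let $x^\pi$ be the matrix of this bucket order. We will only ever reverse directions in $x^\pi$, so the margins reveal nothing about $\pi$.

For a run of a finder, the *slack* $S_i$ is the largest $g\le\pi(i)-1$ such that no query joins block $i$ to one of the $g$ blocks just before it. We first show that a finder with small slacks has nearly sorted the blocks. The encoding is a discrete form of Stanley's transfer map [10]. Below, $H$ denotes entropy.

**Claim 4.1.** *If a finder makes $q$ queries in expectation on such a random input, then*
$$m\log(m/e)\le 2q+\sum_iH(S_i).$$
*If the input is $x^\pi$ itself, $2q$ can be replaced by $q$.*

*Proof.* For each query, record the answer and a second bit giving the order under $\pi$ of the two blocks involved. Use a dummy bit if a leftover entity is involved. On input $x^\pi$ the second bit is unnecessary. Given the finder's coins, the possible records form a prefix-free code, and the record determines the queries.

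We have $\pi(i)=S_i+1+\max_j\pi(j)$, where $j$ ranges over the blocks that precede $i$ and were queried against it, and an empty maximum is $0$. The recorded relations are acyclic, so these equations recover $\pi$ from the record and the slacks. The coins are independent of $\pi$. Hence $\log m!$ is at most the expected length of the record plus $\sum_iH(S_i)$. ∎

**Theorem 4.1.** *For $n\ge2$, $\rho\ge1$ and $m=\lfloor n/2\rfloor$,*
$$Q(n,\rho,0)\ge m\log\frac m{22\rho}.$$

*Proof.* Use blocks $\{u_i,v_i\}$ of size two. On $x^\pi$ we have $\mathrm{OPT}=0$, so a $(\rho,0)$-finder outputs the blocks with probability one.

Fix $\pi$, $i$ and $1\le g<\pi(i)$. Obtain $x'$ from $x^\pi$ by reversing the comparisons between $u_i$ and the $2g$ entities just before its block. Moving $u_i$ ahead of these entities violates only the tie $u_iv_i$, so $\mathrm{OPT}(x')\le1$. Each of these entities $w$ has $|x'_{wu_i}-x'_{wv_i}|=2$. So any bucket order that ties $u_i$ with $v_i$ costs at least $4g$.

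If the coins give $S_i\ge g$ on $x^\pi$, the run on $x'$ is identical. The guarantee on $x'$ therefore implies that, on $x^\pi$,
$$\Pr[S_i\ge g]\le\frac{\rho}{4g}.$$
This is trivial for $g\ge\pi(i)$, so it also holds for random $\pi$ and all $g\ge1$.

Let $k=\lceil\log\rho\rceil$, and let $Y\ge0$ be the least integer with $S_i<2^{k+Y}$. Then $\Pr[Y\ge j]\le2^{-j-1}$ for $j\ge1$, so $E[Y]\le1/2$. Encode $Y$ in unary with $Y+1$ bits, and then $S_i$ with $k+Y$ bits. This shows that $H(S_i)\le k+2\le\log\rho+3$. Claim 4.1 gives $q\ge m\log(m/(8e\rho))$, and $8e<22$. ∎

This proof requires the finder to be exact on error-free data. To allow additive error, we use larger blocks and plant many displaced entities at many scales.

**Theorem 4.2.** *There is $\varepsilon_0>0$ such that, if $\rho\ge1$, $\Delta\ge0$, $s=1+\Delta/n$ and $s\rho\le\varepsilon_0n$, then*
$$Q(n,\rho,\Delta)=\Omega\!\left(\frac ns\log\frac n{s\rho}+n\,\frac{\log(n/s)}{\log 2\rho}\right).$$

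*Proof.* Take $m=\lfloor n/b\rfloor$ blocks of size $b=\lceil64s\rceil$, and let $\Lambda=\lceil80\rho\rceil$. Then $m/\Lambda=\Theta(n/(s\rho))$, which exceeds any given constant if $\varepsilon_0$ is small enough. Fix an integer $J\ge1$ with $\Lambda^J\le m/2$.

Call a block, and its entities, *late* if its position exceeds $m/2$. There are $N\ge bm/2\ge n/4$ late entities. For $1\le j\le J$, *range $j$* of a late entity consists of the blocks that precede its own by more than $\Lambda^{j-1}$ and at most $\Lambda^j$ positions.

Draw independent bits $Z_{vj}$ with $\Pr[Z_{vj}=1]=\phi_j:=1/(J\Lambda^j)$. Starting from $x^\pi$, whenever $v$ is late and $Z_{vj}=1$, reverse all comparisons between $v$ and its range $j$. Each comparison depends on at most one bit, and we say that querying it *opens* that bit.

*The optimum.* Call a late entity $v$ *special of level $j$* if $j$ is the largest index with $Z_{vj}=1$. An entity is special with probability at most $\sum_j\phi_j\le1/\Lambda$. Make each special $v$ of level $j$ a singleton, placed just ahead of the block $\Lambda^j$ positions before its own. This breaks at most $b$ ties for each special entity.

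Now take $w$ in an earlier block than $v$. Entities move only toward the front. So this pair has positive cost only if $v$ is special, say of level $j$, and one of the following holds:

- $w$ is at most $\Lambda^{j-1}$ blocks away;
- $w$ is special and at most $\Lambda^j$ blocks away.

Given that $v$ has level $j$, its expected charge is thus at most $b+2b\Lambda^{j-1}+2b\Lambda^j/\Lambda\le5b\Lambda^{j-1}$. Therefore
$$E[\mathrm{OPT}]\le N\sum_j5b\Lambda^{j-1}\phi_j=5Nb/\Lambda.\tag{4.1}$$

*The finder's cost.* Take any ordering of the finder's partition. Let $A_v$ be the cost of the pairs between $v$ and earlier blocks. If $v,v'$ share a late block and are kept together, the triangle inequality gives
$$A_v+A_{v'}\ge\sum_j2b(\Lambda^j-\Lambda^{j-1})\mathbf 1[Z_{vj}\ne Z_{v'j}]\ge b\sum_j\Lambda^j\mathbf 1[Z_{vj}\ne Z_{v'j}].$$
Each $v$ has fewer than $b$ partners $v'$. So the cost is at least the sum, over pairs $\{v,v'\}$ inside late blocks, of
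$$\mathbf 1[\text{separated}]+\mathbf 1[\text{together}]\sum_j\Lambda^j\mathbf 1[Z_{vj}\ne Z_{v'j}].\tag{4.2}$$

Condition on $\pi$, the coins and the answers. This fixes the partition, while the unopened bits remain independent with their original distributions. If $Z_{vj}$ is unopened, it differs from $Z_{v'j}$ with probability at least $\phi_j$, because $\phi_j\le1/2$.

Let $U_v\le J$ count the unopened bits of $v$, and let $U$ be the sum of $U_v$ over late $v$. Whether the pair is separated or not, (4.2) has conditional expectation at least $\max(U_v,U_{v'})/J$. The expected cost is therefore at least $(b-1)E[U]/(2J)$. By the finder's guarantee and (4.1),
$$\frac{b\,E[U]}{4J}\le\frac{5\rho Nb}\Lambda+\Delta\le\frac{Nb}{16}+\frac{Nb}{16}.$$
So at least $NJ/2$ bits are opened in expectation.

*Two choices of $J$.* The largest admissible $J$ gives $q\ge NJ/2=\Omega(n\log(n/s)/\log2\rho)$.

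For $J=1$, at least $N/(2b)\ge m/4$ blocks have an opened bit in expectation, and each such block has slack below $\Lambda$. Since
$$H(S_i)\le1+\log m-\Pr[S_i<\Lambda]\log(m/\Lambda),$$
Claim 4.1 gives $2q\ge\frac m4\log(m/\Lambda)-m\log(2e)$. This is $\Omega(\frac ns\log\frac n{s\rho})$. ∎

## 5 Algorithms Matching the Lower Bounds

We use two published results.

- Ailon, Charikar and Newman [1] show that the procedure CorrelationCluster, described below, has at most three times the minimum number of disagreements in expectation. They also show that random-pivot quicksort on a tournament leaves at most three times the minimum number of backward arcs in expectation.
- Ailon and Mohri [2] show that this quicksort makes $O(K\log K)$ expected comparisons on any tournament with $K$ vertices.

### 5.1 Clustering and Ordering

Fix $\tau=2\beta\in(0,1)$. Let $t_{uv}=0$ if $|x_{uv}|<\tau$, and let $t_{uv}$ be the sign of $x_{uv}$ otherwise. CorrelationCluster, the first phase in [9], repeatedly picks a uniformly random unclustered entity $u$ as a *center*. It clusters $u$ with every unclustered $v$ that has $t_{uv}=0$. Write $C(v)$ for the cluster of $v$ and $p(v)$ for its center.

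For the analysis, fix an optimal bucket order $c^*$, and let $B(v)$ be the bucket of $v$. We use the following notation.

- The *rank* $r(v)$ is the number of entities ahead of $B(v)$, plus $|B(v)|/2$.
- $F$ is the set of pairs with $t_{uv}\ne c^*_{uv}$. Thus $|F|\le\mathrm{OPT}/\min(\tau,1-\tau)$.
- $F(v)$ is the set of neighbors of $v$ in $F$, and $f(v)=|F(v)|$.
- An entity $v$ is a *stray* if $B(v)\ne B(p(v))$.
- For a partition, $\mathrm{dis}$ counts the pairs that are together in exactly one of it and $c^*$.
- Given a center in each part, $\mathrm{spr}$ is the sum over all entities of the absolute rank difference between the entity and its center.

**Claim 5.1.** *CorrelationCluster has the following properties.*

*(a) $E[\mathrm{dis}]\le4|F|$.*

*(b) $E\sum_va(p(v))=\sum_va(v)$ for every fixed $a:V\to\mathbb R$.*

*(c) $E\sum_{v\text{ stray}}|C(v)|\le2|F|$.*

*(d) $E\sum_{v\text{ stray}}|B(p(v))|=E\sum_{v\text{ stray}}|B(v)|\le10|F|$.*

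*Proof.* The buckets of $c^*$ disagree with the graph $\{uv:t_{uv}=0\}$ on at most $|F|$ pairs. So (a) follows from [1] and the triangle inequality.

While $u$ and $v$ are both unclustered, they are equally likely to be picked next. Hence $\Pr[p(v)=u]=\Pr[p(u)=v]$. This gives (b) and the equality in (d).

The cluster of $w$ contains at most $f(p(w))$ strays. Summing over $w$ and applying (b) gives (c). Finally, $|B(v)|\le|C(v)|+|B(v)\setminus C(v)|$, and the last terms sum to at most $2\,\mathrm{dis}$. This gives (d). ∎

Our second phase, *MeanSort*, sorts the parts by increasing mean of $\hat r(v)=\sum_uM(u,v)$. Its analysis uses the familiar comparison between inversions and rank displacement, as in [4, 5].

**Claim 5.2.** *On any partition with centers, MeanSort has cost at most $17\,\mathrm{OPT}+\mathrm{dis}+32\,\mathrm{spr}$.*

*Proof.* We have $\hat r(v)-r(v)=\frac12\sum_u(x_{uv}-c^*_{uv})$, so $\sum_v|\hat r(v)-r(v)|\le\mathrm{OPT}$. Let $\delta(v)$ be the distance from $r(v)$ to the mean of $\hat r$ on the part of $v$. Comparing both numbers with the rank of the center gives $\sum_v\delta(v)\le\mathrm{OPT}+2\,\mathrm{spr}$.

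Call a pair *inverted* if the output and $c^*$ order it strictly and oppositely. Such a pair has $0<|r(u)-r(v)|\le\delta(u)+\delta(v)$. Charge it to the member with larger $\delta$. For any $y$, at most $4y$ entities $u$ satisfy $0<|r(u)-r(v)|\le y$. So $v$ is charged at most $8\delta(v)$ times. The cost is at most $\mathrm{OPT}+\mathrm{dis}$ plus twice the number of inverted pairs. ∎

### 5.2 Auditing the Clusters

It remains to evict the strays that lie far from their centers. We locate each cluster in a sorted sample by binary search and check its members at a geometric sequence of scales. In a cluster of size two, the members take turns searching, so the search also does the checking. This gives the constant $1/2$ in (2.1).

The parameters are a real $s\ge1$, an integer $1\le K\le n$, and $L=2^h-2$ for an integer $h\ge9$. Set $\tau=1/2$, $\lambda=n/K$ and $D=\lfloor\log_LK\rfloor$. Let $T$ be the tournament obtained from $t$ by breaking ties according to a fixed order of names.

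Given a list $w_1,\dots,w_K$, an entity $z$ and an integer $i$, put $y_z(i)=1$ if $i\le0$, or if $1\le i\le K$ and $t_{w_iz}\ge0$. Otherwise put $y_z(i)=0$. One evaluation takes at most one query. An interval $[i,j]$ *brackets* $z$ if $y_z(i)=1$ and $y_z(j)=0$.

**Algorithm 1: Cluster and Audit**

1. Run CorrelationCluster. Dissolve each cluster of size at most $s$ into singletons.
2. Draw a uniformly random permutation of $V$. Insert its first $K$ entities, in that order, into a binary search tree, comparing by $T$. Let $W$ be their set and $w_1,\dots,w_K$ their left-to-right order.
3. Draw $\theta$ uniformly from $\{0,\dots,L^D-1\}$. For $0\le d\le D$, let $\Gamma_d=\theta+L^d\mathbb Z$. A *$d$-cell* is an interval between consecutive points of $\Gamma_d$.
4. For each undissolved cluster $C$, let $d_C$ be the largest $d$ with $L^d\le\max(1,|C|/\lambda)$. In stages $d=D,\dots,d_C$, search for nested $d$-cells $I_d$, each bracketing the *leader* of its stage.
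   - If $|C|\ge3$, the center always leads. Evict every member that some $I_d$ fails to bracket.
   - If $|C|=2$, the members lead alternately. Evict the non-center if a search fails or if $I_{d_C}$ does not bracket both members.
5. Output the resulting partition, with evicted entities as singletons.

The searches work as follows. Pad a sequence of fewer than $2^k$ bits with a $1$ on the left and a $0$ on the right. Binary search then finds adjacent values $1,0$ in at most $k$ evaluations, even if the sequence is not monotone.

Stage $D$ applies this to $\Gamma_D\cap[1,K]$ and always succeeds. A later stage applies it to the $L+1=2^h-1$ points of $\Gamma_d\cap I_{d+1}$, and *fails* if the result uses a padding bit. Failure implies that $I_{d+1}$ does not bracket the new leader, so it cannot occur when $|C|\ge3$.

**Claim 5.3.** *Let $q_0=(1+1/L)\log K+3$. Algorithm 1 makes at most*
$$\min\Bigl\{\frac n2q_0+2n,\ \frac nsq_0+2n(D+1)\Bigr\}+O(K\log K)$$
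*queries in expectation.*

*Proof.* Step 2 makes the comparisons of quicksort, so [2] applies. We have $D\le\frac18\log K$ and $h\le\log L+3/L$. The searches for one cluster therefore take at most $\lceil\log(K/L^D+2)\rceil+Dh\le q_0$ queries.

The remaining checks take at most $2(|C|-1)(D+1)$ queries, and at most $2$ if $|C|=2$. At most $n/s$ clusters are audited, which gives the second bound. For the first, each cluster uses at most $\frac{|C|}2q_0+2|C|$ queries. This is clear for $|C|=2$, and otherwise follows from $1+(|C|-1)/4\le|C|/2$. ∎

Errors in the data may leave the sample badly sorted, so we next bound their effect. Let $\prec$ be $c^*$ with ties broken by name, and let $R(z)=|\{w\in W:w\preceq z\}|$. Call an index $i$ *misleading for $z$* if $y_z(i)\ne\mathbf 1[i\le R(z)]$. Let $\mu(z)$ count these indices, all of which lie in $[1,K]$.

**Claim 5.4.** *There are fixed numbers $\kappa(z)\ge0$ with $\sum_z\kappa(z)\le6|F|$ and*
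$$\lambda E[\mu(z)]\le|B(z)|+3f(z)+2\kappa(z).$$

*Proof.* For the analysis, insert the rest of the permutation into the tree. The resulting order $\sigma$ on $V$ is a quicksort output and extends the list. Let $\kappa(z)$ be the expected number of $w$ such that $\sigma$ orders $w,z$ against $T$. Since $T$ and $\prec$ differ only on pairs in $F$, [1] gives $\sum_z\kappa(z)\le6|F|$.

If $\sigma$ orders $w,z$ against $T$, they were separated by a third entity inserted before both. The event that the $j$th entity does this is determined by the first $j$ entities. Given these, $w\in W$ with probability $\max(K-j,0)/(n-j)\le1/\lambda$. So the number $\kappa_W(z)$ of such $w$ in $W$ has expectation at most $\kappa(z)/\lambda$.

Consider four subsets of $\{1,\dots,K\}$:
$$X_1=\{i:y_z(i)=1\},\quad X_2=\{i:w_i\preceq z\},\quad X_3=\{i:w_i\le_\sigma z\},\quad X_4=\{i:i\le R(z)\}.$$
Then $|X_1\triangle X_2|\le|W\cap(B(z)\cup F(z))|$ and $|X_2\triangle X_3|\le|W\cap F(z)|+\kappa_W(z)$. The sets $X_3,X_4$ are initial segments and $|X_4|=|X_2|$, so $|X_3\triangle X_4|\le|X_2\triangle X_3|$. Since $\mu(z)=|X_1\triangle X_4|$, adding the three bounds and taking expectations proves the claim. ∎

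**Theorem 5.1.** *For an absolute constant $\gamma$, Algorithm 1 followed by MeanSort has expected cost at most*
$$\gamma(\lambda/s+L^2)\,\mathrm{OPT}+n(s-1)/2.$$

*Proof.* We bound $\mathrm{dis}$ and $\mathrm{spr}$ for the output, in which new singletons are their own centers. The terms $C(v)$, $p(v)$ and "stray" still refer to the original clustering. In the bounds for a single $v$, we condition on that clustering and write $C=C(v)$ and $p=p(v)$.

*Disagreements.* Dissolving separates at most $n(s-1)/2$ pairs, and evicting $v$ separates at most $|C|$. By Claim 5.1(c), evicted strays contribute at most $2|F|$ in expectation.

If a non-stray $v$ is evicted, then $y_v(i)\ne y_p(i)$ for some $i\in\Gamma_{d_C}$. As $B(v)=B(p)$, this forces $w_i\in F(v)\cup F(p)$. The probability of this is at most $(f(v)+f(p))/(\lambda L^{d_C})$, and $|C|<\lambda L^{d_C+1}$. So $v$ contributes at most $L(f(v)+f(p))$ in expectation. Claim 5.1(a, b) now gives
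$$E[\mathrm{dis}]\le(6+4L)|F|+n(s-1)/2.$$

*Spread.* Only strays that are kept in their clusters contribute. Let $v$ be a stray in an undissolved cluster, and let $G=|R(v)-R(p)|$. We claim that, for each fixed list,
$$G\cdot\Pr_\theta[v\text{ kept}]\le L^{d_C}+L^2(\mu(v)+\mu(p)).\tag{5.1}$$
This is clear if $G<L^{d_C}$. Otherwise let $k=\lfloor\log_LG\rfloor\in[d_C,D]$ and $d=\max(d_C,k-1)$.

If $v$ is kept, each $z\in\{v,p\}$ is bracketed by one of $I_k,I_d$, say $[i,j]$. Unless $i$ or $j$ is misleading for $z$, we have $i\le R(z)<j$. This cannot hold for both entities, since $I_d\subseteq I_k$ would then give $G<L^k$. So $\Gamma_d$ contains an index that is misleading for $v$ or $p$. That has probability at most $(\mu(v)+\mu(p))L^{-d}$. As $G<L^{d+2}$, (5.1) follows.

Let $g$ be the distance between the positions of $v$ and $p$ in $\prec$. Then $G$ is hypergeometric, with mean $g/\lambda$ and variance at most $g/\lambda$. Chebyshev's inequality gives $\Pr[G<g/(2\lambda)]\le4\lambda/g$. Using (5.1) and $\lambda L^{d_C}\le\lambda+|C|$,
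$$g\Pr[v\text{ kept}]\le4\lambda+2\lambda E[G\,\mathbf 1_{\text{kept}}]\le6\lambda+2|C|+2L^2\lambda E[\mu(v)+\mu(p)].$$
Also $|r(v)-r(p)|\le g+(|B(v)|+|B(p)|)/2$, and $\lambda\le(\lambda/s)|C|$ because $|C|>s$. Apply Claim 5.4, sum over strays, and average over the clustering with Claim 5.1(b–d). This gives
$$E[\mathrm{spr}]\le(14+12\lambda/s+112L^2)|F|.$$
Claim 5.2 and $|F|\le2\,\mathrm{OPT}$ complete the proof. ∎

**Theorem 5.2.** *For a sufficiently large absolute constant $\rho_0$, the upper bounds in (2.1) and (2.2) hold in their stated ranges. Moreover, $Q(n,\rho,\Delta)=0$ if $\rho\ge\rho_0$ and $s\rho\ge\rho_0n$, where $s=1+\Delta/n$.*

*Proof.* Suppose that $s\rho\le n$. Take $K=\lceil2\gamma n/(s\rho)\rceil$ and the largest admissible $L$ with $L^2\le\rho/(2\gamma)$. By Theorem 5.1, Algorithm 1 is a $(\rho,\Delta)$-finder. Here $K=O(n/(s\rho))$ and $L=\Theta(\sqrt\rho)$. The first bound of Claim 5.3 gives (2.1), and the second gives (2.2).

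For the last statement, stop after step 1. Each stray in an undissolved cluster adds at most $n\le(n/s)|C(v)|$ to $\mathrm{spr}$. Claims 5.1 and 5.2 then bound the expected cost by $O(1+n/s)\,\mathrm{OPT}+\Delta$. ∎

## 6 Worst-Case Evaluation of SortCC and PivotCC

In this section $\tau=2\beta\in(0,1)$ is fixed, and implied constants may depend on it. Both heuristics of [9] begin with CorrelationCluster.

SortCC sorts the clusters by increasing
$$\ell(C)=\frac{\sum_{u\notin C,\,v\in C}M(u,v)}{|C|\,(n-|C|)},$$
which is equivalent to the decreasing "indegree" order of [9].

PivotCC treats each cluster as one node. We take the preference between two nodes to be the mean over the pairs of entities between them. PivotCC then runs PIVOT: pick a uniformly random node, tie with it every node whose mean $x$ against it lies in $[-\tau,\tau]$, and recurse on the nodes ahead and the nodes behind. Since this can merge clusters, PivotCC needs a separate analysis.

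In the examples, sets are listed in a fixed order, and $\overleftarrow A$ is the list $A$ reversed.

### 6.1 SortCC

**Theorem 6.1.** *SortCC has ratio $O(n)$ on all inputs. Its ratio is at least $n/4-O(1)$ on some inputs consisting of two full rankings.*

*Proof.* For the lower bound, let $V=\{z\}\cup A\cup A'$, with $|A|=m=\lfloor(n-1)/2\rfloor$ and $|A'|=m'\ge m$. The first ranking is $z,A,A'$. The second is $\overleftarrow A,\overleftarrow{A'}$, with $z$ inserted after its fourth entity. The bucket order $\{z\},A,A'$ costs $4$.

With probability at least $(m-4)/(m+1)$, the clusters are exactly these three buckets. But
$$\ell(\{z\})=\frac2{m+m'}\ge\frac1{m'}>\frac{m-2}{m(m'+1)}=\ell(A).$$
So SortCC puts $A$ ahead of $z$ and pays at least $2(m-4)$.

For the upper bound, it suffices to show that $O(n)\,\mathrm{OPT}$ pairs are inverted in expectation. At most $2\,\mathrm{dis}$ entities have $C(v)\ne B(v)$, and they lie in at most $2n\,\mathrm{dis}$ pairs. By Claim 5.1(a), we need only consider clusters that are buckets of $c^*$.

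For such a bucket, let $\alpha(B)=|B|^{-1}\sum_{u\notin B,v\in B}M(u,v)$, and define $\alpha'(B)$ likewise with $M(v,u)$. Then $\ell=\alpha/(\alpha+\alpha')$. If $B$ precedes $B'$ in $c^*$ but $\ell(B)\ge\ell(B')$, then $\alpha(B)\ge\alpha(B')$ or $\alpha'(B)\le\alpha'(B')$. The cases are symmetric, so consider the first.

Let $a(B)$ count the entities ahead of $B$, and let $\eta(B)=|\alpha(B)-a(B)|$. Then $\sum_B\eta(B)\le\mathrm{OPT}$, and
$$\eta(B)+\eta(B')\ge a(B')-a(B)\ge|B|.$$
Hence either $|B|\le2\eta(B)$, or $B$ lies within the $2\eta(B')$ positions just ahead of $B'$. Each alternative accounts for at most $2n\sum_B\eta(B)\le2n\,\mathrm{OPT}$ pairs of entities. ∎

### 6.2 A Repair for Full Rankings

The inputs of Section 4 have entries $M(u,v)\in\{0,\frac12,1\}$, so they arise from pairwise votes. Full rankings are more restrictive, because they satisfy $x_{uw}+x_{wv}\le1+x_{uv}$. This inequality does the work of the audit.

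**Theorem 6.2.** *On inputs that come from full rankings, CorrelationCluster followed by MeanSort has ratio $O(1)$.*

*Proof.* Let $e(z)=\sum_w|x_{zw}-c^*_{zw}|$, so that $\sum_ze(z)=2\,\mathrm{OPT}$. Let $u,u'$ be a stray and its center, named so that $u$ is ahead in $c^*$. Each $w$ in a bucket strictly between theirs satisfies
$$(1-x_{uw})+(1-x_{wu'})\ge1-x_{uu'}>1-\tau.$$
Therefore
$$|r(u)-r(u')|\le\frac{e(u)+e(u')}{1-\tau}+\frac{|B(u)|+|B(u')|}2.$$
Claim 5.1(b, d) gives $E[\mathrm{spr}]\le4\,\mathrm{OPT}/(1-\tau)+10|F|$. Now apply Claim 5.2. ∎

This algorithm differs from SortCC only in its score. It averages over all $u\in V$, whereas $\ell(C)$ averages over $u\notin C$.

### 6.3 PivotCC

**Theorem 6.3.** *PivotCC has ratio $\Theta(n^2)$ on arbitrary inputs and $\Theta(n)$ on inputs that come from full rankings. Two rankings suffice for the latter lower bound.*

*Proof.* *Upper bounds.* Fix the clusters and a reference ordering of them, of cost $E_0$. Call a pair of clusters, with $C$ before $C'$, *faulty* if the mean of $x$ over $C\times C'$ is at most $\tau$. Such a pair contributes at least $(1-\tau)|C||C'|$ to $E_0$. So the clusters that occur in faulty pairs contain at most $2E_0/(1-\tau)$ entities.

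Every other cluster compares with every pivot as it does in the reference order. Hence PIVOT puts any two of them in that order, and its cost is at most $(1+4n/(1-\tau))E_0$. Use the reference order from Theorem 6.1 in general, and the one from Theorem 6.2 for full rankings.

*Arbitrary inputs.* Take the matrix of the bucket order $\{u\},A,A',\{v\}$, with $|A|$ and $|A'|$ as equal as possible, and change $x_{uv}$ to $0$. Then $\mathrm{OPT}\le1$, and the clusters are $\{u,v\},A,A'$. The first has mean $0$ against each of the others. With probability $1/3$ it is the first pivot, and all entities are tied. The expected cost is at least $|A||A'|/3=n^2/12-O(n)$.

*Two rankings.* Take $z,A,A',m,m'$ as in Theorem 6.1. Split $A=A_1\cup A_2$ and $A'=A_1'\cup A_2'$, with $|A_1|=|A_1'|=k=\lfloor\tau m/2\rfloor$. Use the rankings
$$A_1,\ z,\ A_2,\ A_1',\ A_2'\qquad\text{and}\qquad\overleftarrow{A_2},\ \overleftarrow{A_1},\ \overleftarrow{A_2'},\ z,\ \overleftarrow{A_1'}.$$
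The bucket order $A,\{z\},A'$ costs at most $n$.

With probability at least $(k/n)^2=\Omega(1)$, the first center lies in $A_1$ and the second in $A_1'$. The clusters are then $A,A',\{z\}$, and the mean of $x$ between $z$ and either large cluster has absolute value at most $\tau/2$. With further probability $1/3$, PIVOT picks $\{z\}$ and ties all entities, at cost at least $mm'=\Omega(n^2)$. ∎

## 7 Conclusions

On arbitrary preference matrices, no algorithm that chooses its buckets from the margins alone improves on the linear ratio of SortCC by more than a constant factor. Improving it by a factor $k$ takes $\frac n2\log k\pm O(n)$ direction queries, down to ratio $\log^2n$. On full rankings, the two-phase approach achieves a constant ratio once the sorting score is changed.

Two questions remain. For a fixed ratio $\rho\ge\rho_0$, the coefficient of $n\log n$ in $Q(n,\rho,0)$ lies between $1/2$ and $1/2+O(\rho^{-1/2})$, and we do not know whether it equals $1/2$. Also, our constant in Theorem 6.2 is large, and the best ratio of a finder with no queries on full rankings is unknown.
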